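# The Price of Rank in Multi-Step Computation with Noisy Memristors

Claude

*Autonomous unpublished manuscript*

## Abstract

Write noise limits the accuracy of vector–matrix multiplication (VMM) on memristor crossbars. Factoring an $n\times n$ matrix of rank $r$ into two steps and averaging over $N$ devices gives a relative mean squared error of order $nr/N$. We ask whether the factor $r$ is necessary when more steps are allowed. In our model every connection is a noisy memristor, summation and scaling are ideal, the layout may depend on the matrix, and unused cells are disconnected. In the limit $N\to\infty$, the optimal error is governed by a matrix norm. For $\ln^2 n\le r\le n$, its worst case has order exactly $n\ln^2 r/N$, whereas two steps cannot go below order $nr/(N\ln n)$. For every fixed $\varepsilon>0$, the error $\mathcal O(nr^{\varepsilon}/N)$ is reached once $N\ge n\cdot\mathrm{poly}(r)$. We also determine the optimal worst-case order for the harmonic singular-value profile with $n^2$ devices.

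## 1. Introduction

A memristor crossbar multiplies a vector by a stored matrix in one analog operation, but each conductance is written with a random error. Lu, Frey, Draper and Zhu [1] reduced the resulting computation error by splitting a low-rank approximation into two thin factors and spending the saved devices on repetition. For singular values $\lambda/i$ with $\lambda=\Theta(n)$, rank $n^\alpha$ and $n^2$ devices, they obtained the error order $\max\{n^{3/2},n^{2-\alpha}\}$, up to a logarithm. They later added conductance scaling and a power analysis [2].

In both works the gain comes from low rank: a factor with twice as many entries can be repeated only half as often. This suggests that the error should be proportional to the rank. We ask whether this remains true for the best factorization into any number of steps, all of them noisy.

We show that it does not. We assume ideal summation and scaling, a layout designed for the target $\mathbf A$, and disconnected unused cells. For an $n\times n$ matrix of rank at most $r$, with $\|\mathbf A\|_{\mathsf F}=1$ and a fixed noise level, the results are as follows.

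- As $N\to\infty$, the optimal error is asymptotic to a constant times $S(\mathbf A)^2/N$, where $S$ is a norm. We determine $S$ for every matrix within a factor $\mathcal O(\ln n)$ (Theorems 4 and 5).
- In this limit, and for $\ln^2n\le r\le n$, the worst-case error is $\Theta(n\ln^2r/N)$. With two steps it is $\Omega(nr/(N\ln n))$ (Theorem 5 and Proposition 7). Up to constants, the Walsh–Hadamard matrix is the hardest $n\times n$ matrix, and its fast transform is optimal (Theorem 6).
- For each $\varepsilon>0$, the error is $\mathcal O(nr^\varepsilon/N)$ as soon as $N\ge n\cdot\mathrm{poly}(r)$ (Theorem 8).

For the profile and budget of [1], the optimal worst-case error is $\Theta(n)$ at every rank (Proposition 9).

Several ingredients have earlier sources. Measuring noise by forward and backward gains is classical in filter design [3]. Our first scheme shares tables of partial sums, as in Lupanov's method [4], and its binary-tree estimate is related by duality to that of [5]. Our lower bound follows Ailon's entropy method [6], which for in-place circuits already bounds the change of a potential by a product of forward and backward norms. We use a truncated Kalton–Peck map [7] to cover arbitrary fan-in, arbitrary workspace and low rank.

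Our second scheme adapts the dimension reduction behind the recent solution of the unitary synthesis problem [8]; see also [9]. That reduction replaces a unitary by a family of smaller ones indexed by phases. In our terms, the bound in [8] allows $2^{\mathrm{polylog}\,n}$ wires. We obtain polynomial size from an exact reduction with only two branches, whose encoders are themselves built recursively and act on weak signals.

## 2. System Model

### 2.1. VMM on memristor networks

The goal is to compute $\mathbf c=\mathbf b\mathbf A$ for $\mathbf A\in\mathbb R^{n\times n}$. Vectors are rows, and $\|\cdot\|$ denotes the Euclidean norm or the operator norm.

A *network* $\mathcal N$ is a finite directed acyclic multigraph. It has $n$ input nodes with no incoming edges and $n$ further output nodes with no outgoing edges. The remaining nodes are internal. An edge $e$ runs from $e^-$ to $e^+$ and has a real weight $w_e$. Input $i$ holds $b_i$, and every other node holds the weighted sum of the values arriving on its incoming edges. The outputs then hold $\mathbf b\mathbf T$, and we say that $\mathcal N$ *computes* $\mathbf T$. The network is *two-step* if no edge joins two internal nodes.

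Each node $a$ has a forward vector $\mathbf u_a$, defined by the fact that it holds $\langle\mathbf b,\mathbf u_a\rangle$. It also has a backward vector $\mathbf v_a$, the change in the output caused by adding $1$ at $a$. For non-input and non-output nodes respectively,

$$\mathbf u_a=\sum_{e^+=a}w_e\mathbf u_{e^-},\qquad \mathbf v_a=\sum_{e^-=a}w_e\mathbf v_{e^+}.\tag{1}$$

Define the *sensitivity* of an edge, of a network and of a matrix by

$$s_e=|w_e|\,\|\mathbf u_{e^-}\|\,\|\mathbf v_{e^+}\|,\qquad s(\mathcal N)=\sum_e s_e,\qquad S(\mathbf A)=\inf_{\mathcal N\text{ computes }\mathbf A}s(\mathcal N).\tag{2}$$

A single crossbar has $s=\sum_{i,j}|A_{ij}|$. Given the singular value decomposition (SVD) $\mathbf A=\mathbf U\boldsymbol\Sigma\mathbf V^{\mathsf T}$, the factors $\mathbf L=\mathbf U\boldsymbol\Sigma^{1/2}$ and $\mathbf R=\boldsymbol\Sigma^{1/2}\mathbf V^{\mathsf T}$ used in [1] give a two-step network with

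$$s\le2\sqrt n\,\mathsf{Tr}(\boldsymbol\Sigma)\le2\sqrt{nr}\,\|\mathbf A\|_{\mathsf F}.\tag{3}$$

### 2.2. Write noise, budget and repetition

Each edge is one memristor, with target conductance $g_e\ge0$ and a noiseless real scale factor $\kappa_e$, so that $w_e=\kappa_eg_e$. The scale factor represents amplifier gain, sign and averaging. The programmed weight is $\kappa_e(g_e+E_e)$, where the $E_e$ are independent with mean zero and a common variance $\sigma_{\mathrm w}^2>0$.

A network has *budget* $N$ if it has at most $N$ edges and satisfies the magnitude constraint $\sum_eg_e^2\le N\rho$. We write $\nu=\sigma_{\mathrm w}^2/\rho$.

The input is independent of the noise, with mean zero and covariance $\mathbf I_n$. If $\tilde{\mathbf T}$ is the programmed matrix, the computation error is

$$\mathbb E\|\mathbf b\tilde{\mathbf T}-\mathbf b\mathbf A\|^2=\mathbb E\|\tilde{\mathbf T}-\mathbf A\|_{\mathsf F}^2 .$$

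Let $\mathcal E_N(\mathbf A)$ be its infimum over all networks of budget $N$, including those that compute only an approximation of $\mathbf A$. The whole design may depend on $\mathbf A$, but not on the noise. There are no noiseless edges.

To repeat an edge $t_e$ times, we replace it by $t_e$ parallel devices with conductance $\sqrt\rho$ and scale $w_e/(t_e\sqrt\rho)$. The combined weight is

$$w_e(1+\xi_e),\qquad \mathbb E\xi_e=0,\quad\mathbb E\xi_e^2=\nu/t_e.\tag{4}$$

All our constructions have this form. If the hardware offers only one gain per node, each device can be replaced by two in series, with the scale factor applied at the node between them. This doubles the budget and changes $\nu$ to $2\nu+\nu^2$.

## 3. Proposed Computation Schemes

We use two schemes. The first attains the optimal worst-case order of the sensitivity, but it has exponentially many edges. The second has polynomial size.

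### 3.1. Table scheme

Let $\mathbf x,\mathbf y\in\mathbb R^n$ be jointly distributed random vectors with finitely many values. They serve only to specify a deterministic network. Pad them with zeros to length $2^{\lceil\log_2n\rceil}$.

For each dyadic interval $I$ of coordinates and each value $\boldsymbol\zeta$ of $\mathbf x_I$, create a node $(I,\boldsymbol\zeta)$ holding $\langle\mathbf b_I,\boldsymbol\zeta\rangle$. If $I=\{i\}$, this node is fed from input $i$ with weight $\zeta$; padded coordinates need no edge. Otherwise it is fed with unit weights from the two matching nodes for the halves of $I$.

Build the same structure for $\mathbf y$ on the outputs, with all edges reversed. Finally, join the top node labelled $\boldsymbol\zeta$ on the input side to the top node labelled $\boldsymbol\zeta'$ on the output side, with weight $\mathbb P(\mathbf x=\boldsymbol\zeta,\mathbf y=\boldsymbol\zeta')$. This network computes $\mathbb E[\mathbf x^{\mathsf T}\mathbf y]$.

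The backward vector of $(I,\boldsymbol\zeta)$ is $\mathbb E[\mathbf y\,1\{\mathbf x_I=\boldsymbol\zeta\}]$, and its incoming edges satisfy $\sum_e|w_e|\|\mathbf u_{e^-}\|\le\sqrt2\|\boldsymbol\zeta\|$. The output side is symmetric. By Cauchy–Schwarz,

$$s\le\|\mathbf x\|_{L^2}\|\mathbf y\|_{L^2}+\sqrt2\sum_I\Big(\|\mathbf x_I\|_{L^2}\big\|\mathbb E[\mathbf y|\mathbf x_I]\big\|_{L^2}+\|\mathbf y_I\|_{L^2}\big\|\mathbb E[\mathbf x|\mathbf y_I]\big\|_{L^2}\Big),\tag{5}$$

where $\|\mathbf x\|_{L^2}^2=\mathbb E\|\mathbf x\|^2$. The gain comes from the conditional expectations. An error at a shared node reaches the output along many routes, and these mostly cancel.

### 3.2. Folding scheme

An *orthogonal circuit* is a sequence of gates, each of which multiplies the signals on some set of wires by an orthogonal matrix. The *size* of a gate is the number of these wires. A circuit becomes a network when each gate of size $k$ is replaced by a crossbar with $k$ new nodes and $k^2$ edges. A wire that starts at zero is a node with no incoming edge.

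An *isometry* is an $h\times m$ matrix $\mathbf Q$ with $\mathbf Q\mathbf Q^{\mathsf T}=\mathbf I_h$. A circuit *realizes* $\mathbf Q$ if, for every $\mathbf x$ placed on $h$ designated wires with zeros elsewhere, it produces $\mathbf x\mathbf Q$ on $m$ designated wires. The other wires then end at zero, by conservation of norm. The *reversed* circuit applies the transposed gates in the opposite order. Between the designated wires it computes $\mathbf Q^{\mathsf T}$, so it takes $\mathbf x\mathbf Q$ back to $\mathbf x$.

The first lemma is the tree form of the QR factorization [10].

**Lemma 1.** *An $h\times m$ isometry with $m\le2^\ell h$, $\ell\ge1$, is realized by a tree with levels $i=0,\dots,\ell-1$, where level $i$ consists of $2^i$ gates of size $2h$ on disjoint wires.*

*Proof.* Add zero columns so that $m=2^\ell h$. If $\ell=1$, complete the isometry to an orthogonal matrix. Otherwise write its two halves as $\mathbf R_1\mathbf Q_1$ and $\mathbf R_2\mathbf Q_2$, with $\mathbf R_k$ square and $\mathbf Q_k$ an isometry. Then $[\mathbf R_1\ \mathbf R_2]$ is an isometry. Realize it by one gate and apply induction to $\mathbf Q_1$ and $\mathbf Q_2$. ∎

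The next lemma replaces an orthogonal matrix by two smaller ones that act in parallel. The matrices $\mathbf F_\pm$ are a special case of the transfer functions used in [8].

**Lemma 2.** *Let $\begin{pmatrix}\mathbf X&\mathbf Y\\\mathbf Z&\mathbf 0\end{pmatrix}$ be orthogonal of size $m$, with an $h\times h$ zero block. Then $\mathbf Y^{\mathsf T}$ and $\mathbf Z$ are isometries, and $\mathbf F_\pm=\mathbf X\pm\mathbf Y\mathbf Z$ are orthogonal. For $\mathbf x_\pm=(\mathbf x\pm\mathbf y\mathbf Y^{\mathsf T})/\sqrt2$,*

$$\frac{\mathbf x_+\mathbf F_++\mathbf x_-\mathbf F_-}{\sqrt2}=\mathbf x\mathbf X+\mathbf y\mathbf Z,\qquad\frac{\mathbf x_+\mathbf F_+-\mathbf x_-\mathbf F_-}{\sqrt2}=\mathbf x\mathbf Y\mathbf Z.\tag{6}$$

*Proof.* Orthogonality gives

$$\mathbf X\mathbf X^{\mathsf T}+\mathbf Y\mathbf Y^{\mathsf T}=\mathbf I,\quad \mathbf Z\mathbf Z^{\mathsf T}=\mathbf Y^{\mathsf T}\mathbf Y=\mathbf I,\quad \mathbf X\mathbf Z^{\mathsf T}=\mathbf 0,\quad \mathbf Y^{\mathsf T}\mathbf X=\mathbf 0.$$

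Hence $\mathbf F_\pm\mathbf F_\pm^{\mathsf T}=\mathbf I$ and $\sqrt2\,\mathbf x_\pm\mathbf F_\pm=\mathbf x\mathbf X+\mathbf y\mathbf Z\pm\mathbf x\mathbf Y\mathbf Z$. ∎

For a random input, the *load* of a gate is the mean squared norm of the signal entering it. Repeated use of Lemma 2 gives a circuit with many small gates but little total load.

**Lemma 3.** *For every $\beta\in(0,1)$ there are $C_0,\gamma\ge1$ with the following property. Let $m\ge d\ge1$ be integers, let $\mathbf O$ be orthogonal of size $m$, and fix a random input of mean squared norm $\mu<\infty$. Then $\mathbf O$ is realized by at most $C_0(m/d)^\gamma$ gates of size at most $2d$, with total load at most $C_0(m/d)^\beta\mu$.*

*Proof.* Choose $\ell\ge3$, and then $\gamma\ge1$, so that

$$(3\ell+2)2^{(2-\ell)\beta}\le\beta/2,\qquad 2(1-2^{-\ell})^\gamma+2^{\ell+1-\gamma}\le1/2.\tag{7}$$

Put $C_0=\max\{4^\ell,2^{\ell+2}/\beta\}$ and $k=m/d$. We use induction on $m$.

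If $k\le2^\ell$, split the coordinates into at most $2^\ell$ groups of at most $d$ coordinates each. Block Givens elimination writes $\mathbf O$ as a product of at most $4^\ell$ gates, each acting on one or two groups. Each gate has load at most $\mu$, which proves this case.

Now let $k>2^\ell$. Put $h=\lceil2^{-\ell}m\rceil$ and $\delta=h/m$. Then $h\ge d$ and $2^{-\ell}\le\delta\le2^{1-\ell}\le1/4$. Let $I$ be the $2h$ input coordinates of smallest mean square, and $J$ the $h$ output coordinates of smallest mean square. Their total mean squares are at most $2\delta\mu$ and $\delta\mu$.

The submatrix $\mathbf O_{IJ}$ has $2h$ rows and rank at most $h$. So there is a gate $\mathbf G$ on $I$ such that $\mathbf G^{\mathsf T}\mathbf O$ vanishes on $h$ rows of $I$ in the columns $J$. After relabelling, $\mathbf G^{\mathsf T}\mathbf O$ has the form in Lemma 2. The following steps therefore realize $\mathbf O$.

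1. Apply $\mathbf G$, and call the result $(\mathbf x,\mathbf y)$.
2. Compute $\mathbf y\mathbf Y^{\mathsf T}$ by a tree with $\ell$ levels.
3. Form $\mathbf x_\pm$ by sums and differences.
4. Apply $\mathbf F_+$ and $\mathbf F_-$.
5. Form the sums and differences in (6).
6. Recover $\mathbf x\mathbf Y$ from $\mathbf x\mathbf Y\mathbf Z$ by the reversed tree for $\mathbf Z$, again with $\ell$ levels.

Steps 1, 2 and 6 use at most $2^{\ell+1}$ gates of size $2h$. The signal $\mathbf y$ lies on wires of $I$, and $\mathbf x\mathbf Y$ is the output on $J$. Hence these gates have total load at most $(2+2\ell+\ell)\delta\mu$. Each of steps 3 and 5 has load $\mu$ and uses $\lceil(m-h)/d\rceil\le k$ gates of size at most $2d$. The two gates of step 4 together have load $\mu$.

Replace the gates of steps 1, 2, 4 and 6 by the circuits given by induction for their actual input signals. By (7) and $(1-\delta)^\beta\le1-\beta\delta$, the total load is at most $\mu$ times

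$$2+C_0k^\beta\big[(1-\delta)^\beta+(3\ell+2)\delta(2\delta)^\beta\big]\le2+C_0k^\beta(1-\beta\delta/2)\le C_0k^\beta.$$

The number of gates is at most

$$2k+C_0k^\gamma\big[2(1-\delta)^\gamma+2^{\ell+1}(2\delta)^\gamma\big]\le2k+C_0k^\gamma/2\le C_0k^\gamma.\qquad∎$$

## 4. General Error Analysis

We first identify the optimal error for large budgets. We then prove lower bounds, and finally treat polynomial budgets. Let $M_{\mathrm r}$ and $M_{\mathrm c}$ be the sums of the Euclidean norms of the rows and of the columns of $\mathbf A$, and let $M(\mathbf A)=\max\{M_{\mathrm r},M_{\mathrm c}\}$.

### 4.1. Error analysis for large budgets

**Theorem 4.** *The function $S$ is a norm on $\mathbb R^{n\times n}$, and $S\ge M$. With $\Gamma_n=\max_{\mathbf B\ne\mathbf 0}S(\mathbf B)/\|\mathbf B\|_{\mathsf F}$, every $\mathbf A$ satisfies*

$$\mathcal E_N(\mathbf A)\ge\frac{\nu S(\mathbf A)^2}{N+\nu\Gamma_n^2}\quad\text{for all }N\ge1,\qquad\lim_{N\to\infty}N\mathcal E_N(\mathbf A)=\nu S(\mathbf A)^2.\tag{8}$$

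*Proof.* Joining two networks at their inputs and outputs adds their matrices and their sensitivities. Multiplying the weights into the outputs by $c$ multiplies the matrix by $c$ and every $s_e$ by $|c|$. The backward vector of input $i$ is row $i$ of the matrix. By (1), the edges leaving the inputs therefore have total sensitivity at least $M_{\mathrm r}$. The argument for columns is symmetric. Thus $S$ is a norm and $S\ge M$.

Consider a network of budget $N$ that computes $\mathbf T$ and has error $\mathcal E$. A path uses each edge at most once, so $\tilde{\mathbf T}$ is a combination of monomials in distinct variables $E_e$. These monomials are orthogonal, and the coefficient of $E_e$ is $\kappa_e\mathbf u_{e^-}^{\mathsf T}\mathbf v_{e^+}$. Keeping degrees zero and one, and applying Cauchy–Schwarz with the magnitude constraint, gives

$$\mathcal E\ge\|\mathbf T-\mathbf A\|_{\mathsf F}^2+\sigma_{\mathrm w}^2\sum_e\kappa_e^2\|\mathbf u_{e^-}\|^2\|\mathbf v_{e^+}\|^2\ge\|\mathbf T-\mathbf A\|_{\mathsf F}^2+\frac{\nu\,s(\mathcal N)^2}{N}.\tag{9}$$

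It follows that

$$S(\mathbf A)\le s(\mathcal N)+\Gamma_n\|\mathbf T-\mathbf A\|_{\mathsf F}\le(N/\nu+\Gamma_n^2)^{1/2}\mathcal E^{1/2},$$

which is the lower bound.

For the limit, fix a network with $k$ edges that computes $\mathbf A\ne\mathbf 0$. Put $N'=N-k\lceil N^{2/3}\rceil$ and

$$t_e=\lceil N^{2/3}\rceil+\lfloor N's_e/s(\mathcal N)\rfloor .$$

By (4), the terms of degree one contribute $\sum_e\nu s_e^2/t_e\le\nu s(\mathcal N)^2/N'$. The finitely many terms of higher degree in the $\xi_e$ contribute $\mathcal O(N^{-4/3})$. Let $N\to\infty$ and take the infimum over networks. ∎

The table scheme now bounds the norm $S$.

**Theorem 5.** *Every $\mathbf A\in\mathbb R^{n\times n}$ of rank at most $r$, $1\le r\le n$, satisfies*

$$M(\mathbf A)\le S(\mathbf A)\le(4\lceil\log_2n\rceil+6)\,M(\mathbf A),\tag{10}$$

$$S(\mathbf A)\le(4\log_2r+24)\sqrt n\,\|\mathbf A\|_{\mathsf F}.\tag{11}$$

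*Proof.* Assume $\mathbf A\ne\mathbf 0$, and put $\tau=\mathsf{Tr}(\boldsymbol\Sigma)$. Let $\alpha_i$ be the norm of row $i$, and $\alpha_j'$ the norm of column $j$. Take

$$\mathbf x=\mathbf z\mathbf L^{\mathsf T}+\mathbf z',\qquad\mathbf y=\mathbf z\mathbf R+\mathbf z''.$$

All coordinates of $\mathbf z,\mathbf z',\mathbf z''$ are independent centered Gaussians, with variances $1$, $\tau\alpha_i/M_{\mathrm r}$ and $\tau\alpha_j'/M_{\mathrm c}$ respectively. Then $\mathbb E[\mathbf x^{\mathsf T}\mathbf y]=\mathbf A$ and $\|\mathbf x\|_{L^2}^2=\|\mathbf y\|_{L^2}^2=2\tau$.

We first check that the right side of (5) bounds $S(\mathbf A)$ for this continuous pair. Quantize each coordinate separately to finitely many values, obtaining $\hat{\mathbf x}\to\mathbf x$ and $\hat{\mathbf y}\to\mathbf y$ in $L^2$. Since $\hat{\mathbf x}_I$ is a function of $\mathbf x_I$, Jensen's inequality gives

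$$\|\mathbb E[\hat{\mathbf y}|\hat{\mathbf x}_I]\|_{L^2}\le\|\mathbb E[\mathbf y|\mathbf x_I]\|_{L^2}+\|\hat{\mathbf y}-\mathbf y\|_{L^2},$$

and symmetrically. Also $\mathbb E[\hat{\mathbf x}^{\mathsf T}\hat{\mathbf y}]\to\mathbf A$, and the norm $S$ is continuous. This proves the claim.

Coordinates with $\alpha_i=0$ have $x_i=0$ and can be ignored. On the remaining coordinates, the covariance $\mathbf C_I$ of $\mathbf x_I$ dominates $(\tau/M_{\mathrm r})\,\mathsf{diag}(\alpha_i)_{i\in I}$. Writing $\mathbf A_I$ for the rows indexed by $I$, Gaussian regression gives

$$\|\mathbb E[\mathbf y|\mathbf x_I]\|_{L^2}^2=\mathsf{Tr}(\mathbf A_I^{\mathsf T}\mathbf C_I^{-1}\mathbf A_I)\le\frac{M_{\mathrm r}}{\tau}\sum_{i\in I}\alpha_i.$$

The same quantity is at most $\|\mathbf z\mathbf R\|_{L^2}^2=\tau$. Apply Cauchy–Schwarz to the $2^j$ intervals of each length, on both sides of the network. Then (5) yields

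$$S(\mathbf A)\le2\tau+4\sum_{j=0}^{\lceil\log_2n\rceil}\min\{M(\mathbf A),2^{j/2}\tau\}.\tag{12}$$

Since $\mathbf A$ is the sum of its single-row parts, $\tau\le M_{\mathrm r}$. This gives (10).

For (11), put $B=\sqrt n\|\mathbf A\|_{\mathsf F}$. Then $M(\mathbf A)\le B$ and $\tau\le B\sqrt{r/n}$. In the sum in (12), the terms with $2^j\le n/r$ total at most $B/(1-2^{-1/2})<3.5B$. There are at most $\log_2r+2$ other terms, each at most $B$. ∎

Comparing (11) with (3), the factor $\sqrt r$ has become $\ln r$.

### 4.2. Lower bounds

The logarithm is necessary when the rows are nearly orthogonal and no column is concentrated on a few entries.

**Theorem 6.** *Let $0<\theta<1$. Let $\mathbf W$ be obtained from $\mathbf A$ by scaling each nonzero row to unit length. Suppose that distinct rows of $\mathbf W$ have inner products of magnitude at most $\theta^2$, and that each entry of $\mathbf A$ has magnitude at most $\theta$ times the norm of its column. Then*

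$$S(\mathbf A)\ge\tfrac13M_{\mathrm r}\ln(1/\theta).$$

*Proof.* Write $\ln_+t=\max\{\ln t,0\}$. Define $\Phi(\mathbf 0)=\mathbf 0$ and

$$\Phi(\mathbf x)_i=x_i\ln_+\frac{|x_i|}{\theta\|\mathbf x\|}.$$

Then $\Phi(c\mathbf x)=c\,\Phi(\mathbf x)$ for real $c$. Since $\ln_+t\le t$, we also have $\|\Phi(\mathbf x)\|_1\le\|\mathbf x\|/\theta$.

For $p,q>0$ we have $pq|\ln(p/q)|\le(p^2+q^2)/2$, because $|t|\le\cosh t$. Apply this with $p=|x_i|/\|\mathbf x\|$ and $q=|y_i|$, where $\mathbf y$ is a unit vector, and sum over $i$. This gives

$$\Big|\langle\Phi(\mathbf x),\mathbf y\rangle-\sum_ix_iy_i\ln_+\frac{|y_i|}{\theta}\Big|\le\|\mathbf x\|.\tag{13}$$

The subtracted sum is linear in $\mathbf x$.

Take any network that computes $\mathbf A$. For a non-input node $a$, put

$$\mathbf d_a=\Phi(\mathbf u_a)-\sum_{e^+=a}w_e\Phi(\mathbf u_{e^-}),\qquad m_a=\sum_{e^+=a}|w_e|\|\mathbf u_{e^-}\|.$$

By (1), $\|\mathbf u_a\|\le m_a$. When (13) is applied to each term of $\mathbf d_a$, the linear parts cancel, so $\|\mathbf d_a\|\le2m_a$. Also $\|\mathbf d_a\|_1\le2m_a/\theta$. The assumption on the rows now gives

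$$\|\mathbf d_a\mathbf W\|^2\le\|\mathbf d_a\|^2+\theta^2\|\mathbf d_a\|_1^2\le8m_a^2.$$

Hence $\big|\sum_a\langle\mathbf d_a\mathbf W,\mathbf v_a\rangle\big|\le3\sum_am_a\|\mathbf v_a\|=3s(\mathcal N)$.

By the second identity in (1), the internal nodes cancel in this sum:

$$\sum_a\langle\mathbf d_a\mathbf W,\mathbf v_a\rangle=\sum_{a\text{ output}}\langle\Phi(\mathbf u_a)\mathbf W,\mathbf v_a\rangle-\sum_{a\text{ input}}\langle\Phi(\mathbf u_a)\mathbf W,\mathbf v_a\rangle.$$

At an output, $\mathbf u_a$ is a column of $\mathbf A$, so $\Phi(\mathbf u_a)=\mathbf 0$. At input $i$, $\mathbf u_a$ is the $i$-th unit vector and $\mathbf v_a$ is row $i$ of $\mathbf A$. The right side therefore equals $-M_{\mathrm r}\ln(1/\theta)$. ∎

For the orthogonal Walsh–Hadamard matrix $\mathbf H_n$, take $\theta=n^{-1/2}$. Each of the $\log_2n$ stages of the fast transform has $2n$ edges of sensitivity $1/\sqrt2$. Thus

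$$\tfrac16n\ln n\le S(\mathbf H_n)\le\sqrt2\,n\log_2n.\tag{14}$$

By (11), no matrix of the same size and Frobenius norm has a sensitivity larger by more than a constant factor.

The next proposition shows that (11) is also sharp at smaller ranks, and that two steps are not enough.

**Proposition 7.** *There is an absolute constant $c>0$ such that, for $n\ge3$ and $\ln^2n\le r\le n$, some nonzero $\mathbf A\in\mathbb R^{n\times n}$ of rank at most $r$ has both of the following properties.*

1. *$S(\mathbf A)\ge c\sqrt n\,\|\mathbf A\|_{\mathsf F}\ln r$.*
2. *Every two-step network of budget $N$ has error at least $c\|\mathbf A\|_{\mathsf F}^2\min\{1,\nu nr/(N\ln n)\}$.*

*Proof.* Fill the first $r$ columns with independent uniform signs, and the others with zeros. Then $\|\mathbf A\|_{\mathsf F}^2=nr$ and $M_{\mathrm r}=\sqrt n\|\mathbf A\|_{\mathsf F}$.

By Hoeffding's inequality, all inner products of distinct rows have magnitude at most $3\sqrt{r\ln n}$, except with probability $n^{-5/2}$.

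The norm of a $k\times k$ submatrix is at most twice the maximum of its bilinear form over two $1/4$-nets of the unit sphere, each with at most $9^k$ points. Each such value exceeds $t$ with probability at most $e^{-t^2/2}$, and there are at most $n^{2k}$ submatrices. So for a large absolute constant $C_1$, with probability at least $1/2$, all $k\times k$ submatrices have norm at most $C_1\sqrt{k\ln n}$ for all $k$. Fix a matrix that satisfies both this bound and the bound on inner products.

Theorem 6 applies with $\theta^2=3r^{-1/4}$ whenever this is less than $1$. Together with $S\ge M_{\mathrm r}$ for bounded $r$, this proves the first property.

For unit vectors $\mathbf u,\mathbf v$, put $k=\lceil\max\{\|\mathbf u\|_1^2,\|\mathbf v\|_1^2\}\rceil\le n$. Sort the coordinates of $\mathbf u$ by decreasing magnitude and cut them into blocks of $k$. The norms of the blocks sum to at most $1+\|\mathbf u\|_1/\sqrt k\le2$, and likewise for $\mathbf v$. Hence $|\mathbf u\mathbf A\mathbf v^{\mathsf T}|\le4C_1\sqrt{k\ln n}$. By homogeneity, all vectors satisfy

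$$|\mathbf u\mathbf A\mathbf v^{\mathsf T}|\le6C_1\sqrt{\ln n}\,\big(\|\mathbf u\|_1\|\mathbf v\|+\|\mathbf u\|\|\mathbf v\|_1\big).\tag{15}$$

The matrix $\mathbf T$ of a two-step network is the sum of its direct edges and of the terms $\mathbf u_a^{\mathsf T}\mathbf v_a$ over internal nodes $a$. The edges at $a$ have total sensitivity at least $\|\mathbf u_a\|_1\|\mathbf v_a\|+\|\mathbf u_a\|\|\mathbf v_a\|_1$. Since $|A_{ij}|\le1$, (15) gives $\mathsf{Tr}(\mathbf A^{\mathsf T}\mathbf T)\le6C_1\sqrt{\ln n}\,s(\mathcal N)$.

Either $\|\mathbf T-\mathbf A\|_{\mathsf F}\ge\|\mathbf A\|_{\mathsf F}/2$, or $\mathsf{Tr}(\mathbf A^{\mathsf T}\mathbf T)\ge nr/2$. In both cases (9) gives the second property. ∎

Combining (8), (11) and Proposition 7, we obtain for $n\ge3$ and $\ln^2n\le r\le n$

$$\max_{\mathsf{rank}(\mathbf A)\le r,\ \|\mathbf A\|_{\mathsf F}=1}\ \lim_{N\to\infty}N\mathcal E_N(\mathbf A)=\Theta(\nu\,n\ln^2r).\tag{16}$$

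### 4.3. Error analysis for polynomial budgets

The limit in (16) does not say how many devices are needed. The folding scheme removes almost all of the factor $r$ with a polynomial number. Here the noise terms of every degree must be controlled.

**Theorem 8.** *For every $\varepsilon\in(0,1)$ there is $C=C(\varepsilon)\ge1$ such that the following hold for every $\mathbf A\in\mathbb R^{n\times n}$ of rank at most $r$, $1\le r\le n$.*

1. *If $1\le K\le r$ and $N\ge C(1+\nu)nrK^C$, then some network of budget $N$ computes $\mathbf A$ and has error at most*
$$C\,\frac{\nu\,nr^2\|\mathbf A\|^2}{NK^{1-\varepsilon}}.$$
2. *If $N\ge C(1+\nu)nr^C$, then $\mathcal E_N(\mathbf A)\le C\nu\,nr^\varepsilon\|\mathbf A\|_{\mathsf F}^2/N$.*

*Proof.* For the first part, scale so that $\|\mathbf A\|=1$. Write $\mathbf A=\mathbf U\boldsymbol\Sigma\mathbf V^{\mathsf T}$, where $\mathbf U$ and $\mathbf V$ have $r$ orthonormal columns. Let $\ell\ge1$ be least with $2^\ell r\ge n$, so that $2^\ell r\le2n$. Connect in series the reversed tree of Lemma 1 for $\mathbf U^{\mathsf T}$, then $r$ middle edges carrying the singular values, and then the tree for $\mathbf V^{\mathsf T}$.

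Take $\beta=\varepsilon/2$, $d=\lceil r/K\rceil$ and $D=C_0(2K)^\gamma$. We replace each tree gate by a circuit from Lemma 3, which has at most $D$ small gates. Implied constants below depend only on $\varepsilon$.

*Sensitivity.* For a gate, let $p$ be the sum of $\|\mathbf u_a\|^2$ over its inputs, and $q$ the sum of $\|\mathbf v_a\|^2$ over its outputs. By Cauchy–Schwarz, a gate of size at most $2d$ has total sensitivity at most $\sqrt{2dpq}$.

Consider a tree gate $\mathbf O$. Let $\mathbf P$ be the matrix from the network inputs to its inputs, and $\mathbf Q$ the matrix from its outputs to the network outputs. Then $p=\|\mathbf P\|_{\mathsf F}^2$ and $q=\|\mathbf Q\|_{\mathsf F}^2$. These matrices do not depend on how the other gates are realized. If $pq=0$, any realization has sensitivity zero, so assume $pq>0$.

Let $p',q'$ be the corresponding quantities for a small gate in a circuit realizing $\mathbf O$. Then $p'$ is its load under the input $\mathbf b\mathbf P$. To find $q'$, write the full orthogonal matrix of the circuit as $\mathbf G_1\mathbf G_2$, split just after this gate. The backward vectors at the split are the columns of

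$$[\mathbf Q^{\mathsf T}\ \mathbf 0]\,\mathbf G_2^{\mathsf T}=[\mathbf Q^{\mathsf T}\mathbf O^{\mathsf T}\ \mathbf 0]\,\mathbf G_1,$$

where the equality holds because the circuit realizes $\mathbf O$. So $q'$ is the load of the gate under the input $\mathbf b\mathbf Q^{\mathsf T}\mathbf O^{\mathsf T}$.

Apply Lemma 3 with the input $\mathbf b\mathbf P/\sqrt p+\mathbf b'\mathbf Q^{\mathsf T}\mathbf O^{\mathsf T}/\sqrt q$, where $\mathbf b'$ is an independent copy of $\mathbf b$. Here $\mu=2$, and each small gate has load

$$p'/p+q'/q\ge2\sqrt{p'q'/(pq)}.$$

The circuit for $\mathbf O$ therefore has sensitivity at most $C_0(2K)^\beta\sqrt{2dpq}$.

In the output tree, each gate has $q\le2r$, because $\mathbf Q$ is a contraction. The values of $p$ in one level sum to at most $\|\mathbf U\boldsymbol\Sigma\|_{\mathsf F}^2\le r$. In the input tree the same bounds hold with $p$ and $q$ exchanged. Thus the level with $2^i$ gates has $\sum\sqrt{pq}\le r\,2^{(i+1)/2}$, and the sum over levels is $\mathcal O(\sqrt{nr})$. The middle edges add at most $r$. Since $d\le2r/K$, the total sensitivity $s$ satisfies

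$$s^2=\mathcal O(nr^2K^{\varepsilon-1}).\tag{17}$$

*Repetition.* Give the index $j=\ell-i$ to the edges in a level with $2^i$ gates, and $j=0$ to the middle edges. At most $16\cdot2^{-j}Dnr$ edges have index $j$. Put $t=N/(256Dnr)$, which is at least $1$ if $C$ is large. Repeat an edge of index $j$

$$t_e=\big\lceil Ns_e/(2s)+(3/2)^jt\big\rceil$$

times. The number of devices is at most $N/2+32tDnr\sum_{j\ge0}(3/4)^j=N$. The noise terms of degree one contribute at most $2\nu s^2/N$.

*Higher degrees.* Run the circuits of each level side by side. The level becomes a product of at most $D$ orthogonal matrices on all wires, which we call slices. Their identity entries on idle wires are not devices and carry no noise. The middle edges form one more slice, which is a contraction.

The noise $\boldsymbol\Delta_k$ of slice $k$ has independent centered entries. If the slice has index $j$, each entry has variance at most $\eta_k=\nu(2/3)^j/t$ times the square of the nominal entry. Hence, for $\mathbf 0\preceq\mathbf B\preceq\mathbf I$,

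$$\mathbb E[\boldsymbol\Delta_k\mathbf B\boldsymbol\Delta_k^{\mathsf T}]\preceq\eta_k\mathbf I,\qquad\mathbb E[\boldsymbol\Delta_k^{\mathsf T}\mathbf B\boldsymbol\Delta_k]\preceq\eta_k\mathbf I,\tag{18}$$

since both expectations are diagonal and the nominal rows and columns have norm at most $1$. Moreover,

$$\eta:=\sum_k\eta_k\le5D\nu/t=1280D^2\nu nr/N.$$

Expand $\tilde{\mathbf T}$ according to the set $\mathcal K$ of slices from which the noise is taken. These terms are orthogonal. Each term factors just after the middle edges as $\mathbf X\mathbf Y$, with independent matrices of sizes $n\times r$ and $r\times n$. Applying (18) one slice at a time gives

$$\mathbb E\|\mathbf X\mathbf Y\|_{\mathsf F}^2=\mathsf{Tr}\big(\mathbb E[\mathbf X^{\mathsf T}\mathbf X]\,\mathbb E[\mathbf Y\mathbf Y^{\mathsf T}]\big)\le r\prod_{k\in\mathcal K}\eta_k.$$

For large $C$, the assumption on $N$ gives $\eta\le1$ and $N\ge1280^2D^4K\nu nr$. The terms with $|\mathcal K|\ge2$ then total at most

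$$r(e^\eta-1-\eta)\le r\eta^2\le\frac{\nu nr^2}{NK}.$$

Together with (17), this proves the first part.

For the second part, let $\mathbf A_j$ collect the SVD terms with $2^j\le i<2^{j+1}$. There are $J=\lfloor\log_2r\rfloor+1$ such pieces. Each has rank at most $2^j$ and satisfies $2^j\|\mathbf A_j\|^2\le\|\mathbf A\|_{\mathsf F}^2$. Apply the first part to $\mathbf A_j$ with $\varepsilon/2$, $K=2^j$ and budget $\lfloor N/J\rfloor$, enlarging $C$ as needed, and connect the networks in parallel. Their errors are independent and centered, so they add. The total is $\mathcal O(\nu nJ^2r^{\varepsilon/2}\|\mathbf A\|_{\mathsf F}^2/N)$, and $J^2=\mathcal O(r^{\varepsilon/2})$. ∎

In particular, the budget $N=n^2$ of [1] suffices for the second part whenever $r^C\le n/(C(1+\nu))$. We do not know whether the factor $\ln^2r$ in (16) can be reached with a polynomial budget.

## 5. Asymptotic Analysis for the Harmonic Profile

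### 5.1. Asymptotic error analysis

As in [1], let $\mathcal A_h(\lambda)$ be the class of $n\times n$ matrices of rank $r$ whose nonzero singular values are $\lambda/i$, $1\le i\le r$.

**Proposition 9.** *Fix $\nu>0$ and let $N=n^2$. As $n\to\infty$, uniformly in $1\le r\le n$ and $\lambda>0$,*

$$\sup_{\mathbf A\in\mathcal A_h(\lambda)}\mathcal E_{n^2}(\mathbf A)=\Theta(\lambda^2/n).$$

*Proof.* For the lower bound, choose the first left singular vector to have all entries equal to $n^{-1/2}$. Every row then has norm at least $\lambda/\sqrt n$, so $S(\mathbf A)\ge\lambda\sqrt n$. By (11), $\Gamma_n^2=\mathcal O(n\ln^2n)$. The bound now follows from (8).

For the upper bound, take $C=C(1/2)$ from Theorem 8, and put

$$\omega=\frac1{C+1},\qquad B=2\sum_{i\ge0}2^{-\omega i/4}.$$

Let $J$ be the largest integer with $2^J\le n/(2BC(1+\nu))$. Keep the dyadic pieces $\mathbf A_0,\dots,\mathbf A_J$ of the SVD and discard the rest. The truncation error is at most $\lambda^22^{-J}=\mathcal O(\lambda^2/n)$.

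For $0\le j\le J$, set

$$K_j=2^{\omega\min\{j,J-j\}},\qquad N_j=\big\lfloor n^2K_j^{-1/4}/B\big\rfloor.$$

Since $\sum_jK_j^{-1/4}\le B$, these budgets sum to at most $n^2$. We have $1\le K_j\le2^j$ and $K_j^{C+1}\le2^{J-j}$, so

$$N_j\ge\frac{n^2K_j^{-1/4}}{2B}\ge C(1+\nu)\,n\,2^jK_j^C.$$

The first part of Theorem 8 therefore applies to $\mathbf A_j$, which has rank at most $2^j$ and norm at most $\lambda2^{-j}$. Its error is at most

$$\frac{C\nu n\lambda^2}{N_jK_j^{1/2}}\le\frac{2BC\nu\lambda^2}{n}K_j^{-1/4}.$$

These errors sum to at most $2B^2C\nu\lambda^2/n$. Adding the truncation error completes the proof. ∎

For $\lambda=\Theta(n)$ the optimal worst-case order is thus $n$, compared with $\max\{n^{3/2},n^{2-\alpha}\}$ in [1]. On this particular profile, much of the gain is due to unequal repetition: by (3), two steps already give a degree-one error of $\mathcal O(n\ln^2n)$. Folding removes the logarithms. Its effect is greatest on flat spectra, where the two-step bound carries the full factor $r$.

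### 5.2. A numerical example

Let $\mathbf A$ be orthogonal with $n=2^{20}$. For large budgets, a network of sensitivity $s$ has relative error asymptotic to $(s/n)^2\cdot\nu n/N$. The table evaluates the factor $(s/n)^2$ from the formulas above; no simulation is involved.

| Matrix and network | $(s/n)^2$ |
|---|---|
| Entries $\pm n^{-1/2}$, single crossbar with repetition | $1{,}048{,}576$ |
| Any orthogonal matrix, infimum over networks, by (10) | at most $7{,}396$ |
| $\mathbf H_n$, fast transform | $800$ |
| $\mathbf H_n$, any network, by (14) | at least $5.3$ |

In this limit, every orthogonal matrix of this size comes within a factor of ten of the error of the fast Walsh–Hadamard transform, whether or not it has a fast algorithm. These figures are limits of principle rather than practical designs. The table scheme needs exponentially many devices, and the exponent $C(\varepsilon)$ produced by our proof of Theorem 8 is very large.
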